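# Existence of optimal controls for a non-smooth elliptic PDE with a Heaviside term and no Sobolev regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimal control problem from the fixed domain approach to shape optimization. The state equation is semilinear and non-smooth, and the control enters through a regularized Heaviside function. So far, solvability has been secured by an $H^s$ term in the objective. We remove this term and determine exactly when optimal controls still exist for small penalization parameters, uniformly over bounded sets of data. The reference control must stay above $-\sqrt{2\alpha}$, where $\alpha$ is the volume cost, and away from zero. The non-linearity must have no convex kink at a positive level and no concave kink at a negative level. Under these conditions every minimizing sequence is relatively compact in $L^2$. The proof rests on a Kelley-type condition for relaxed minimizers which needs only one-sided first derivatives of the non-linearity. Conversely, an arbitrarily small kink of the excluded type can destroy existence.

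## 1. Introduction

We investigate the solvability of the optimal control problem

$$
\left.\begin{aligned}
\min_{g\in\mathcal F}\quad & j(g):=\int_E (y-y_d)^2\,dx+\alpha\int_D (1-H_\varepsilon(g))\,dx+\frac12\|g-g_{\mathfrak{sh}}\|_{L^2(D)}^2\\
\text{s.t.}\quad & -\Delta y+\beta(y)+\frac1\varepsilon H_\varepsilon(g)\,y=f+\varepsilon g\ \text{ in }D,\qquad y=0\ \text{ on }\partial D .
\end{aligned}\right\}\tag{$P_\varepsilon$}
$$

Here $D\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded $C^{1,1}$ domain and $E\subset D$ is the observation set. Further, $\varepsilon\in(0,1]$, $\alpha\ge0$, $f\in L^2(D)$ and $y_d\in L^2(E)$. The admissible set is

$$\mathcal F:=\{g\in L^2(D): g\le0\text{ a.e. in }E\},$$

and $g_{\mathfrak{sh}}\in\mathcal F$ is a given level set function of a reference shape. The function $\beta$ is monotone and may have kinks (Assumption 2.1). The regularized Heaviside function vanishes on $(-\infty,0]$, equals $1$ on $[\varepsilon,\infty)$, and in between is

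$$H_\varepsilon(u)=\varepsilon^{-3}u^2(3\varepsilon-2u).$$

This problem was introduced and analysed by Betz [1, 2, 3], building on [15], with the additional term $\frac12\|g-g_{\mathfrak{sh}}\|^2_{H^s(D\setminus\bar E)}$, $s>0$, in the objective. The existence of optimal controls in those papers rests on the compactness supplied by that term. Without it the direct method fails, because $g\mapsto H_\varepsilon(g)$ is not weakly continuous. We ask whether optimal controls exist nevertheless.

Theorem 4.2 gives the answer. Problem $(P_\varepsilon)$ is solvable for small $\varepsilon$, uniformly over bounded sets of data, precisely when the values of $g_{\mathfrak{sh}}$ outside $E$ are confined to

$$I_\alpha:=(-\sqrt{2\alpha},0)\cup(0,\infty)$$

and the one-sided derivatives of $\beta$ satisfy

$$z\,\big(\beta_+'(z)-\beta_-'(z)\big)\le0\qquad\forall z\in\mathbb R. \tag{1.1}$$

Condition (1.1) holds for every differentiable $\beta$ and for $\max\{0,y\}$. It fails for $c\max\{0,y-1\}$, however small $c>0$ is. If $g_{\mathfrak{sh}}$ is a step function, then (1.1) can be dropped. Thus, for $\alpha>0$, every reference shape has a level set function for which the $H^s$ term is not needed when $\varepsilon$ is small (Corollary 4.3).

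Existence without convexity is often proved by passing to relaxed controls and deducing from Pontryagin's principle that a relaxed minimizer is an ordinary control. For semilinear elliptic equations this was done by Lou [12], and we follow the same outline. For $(P_\varepsilon)$, however, the Hamiltonian can have two minimizers on an open set, so higher-order information is needed. For ordinary differential equations such information goes back to Kelley [11].

The closest results for PDEs concern the bang-bang property of optimal potentials. Buttazzo, Casado-Díaz and Maestre [4] obtain it when the relevant level set of the switching function is a null set. Mazari, Nadin and Privat [13] observed that the second variation of a bilinear problem is, to leading order, a weighted Dirichlet integral of the linearized state. They exclude singular controls by means of oscillating perturbations. See [8] for recent existence and regularity results in this direction. We borrow this observation. To our knowledge, its earlier uses require a smooth non-linearity and derive the sign of the weight from the monotonicity of the objective.

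Neither property is available here. State and adjoint state may change sign, and there is no second variation. In fact, a kink of $\beta$ contributes a term of the same order as the Dirichlet integral. The outcome is a strict, quantitative form of the sign condition that characterizes strong stationarity in [2, 5]. We are not aware of an earlier condition of this kind, or of an example in which a kink is the cause of non-existence.

The paper proceeds as follows. Section 2 introduces relaxed controls and determines when the Hamiltonian has two minimizers. Section 3 contains the minimum principle and the Kelley-type condition (Theorem 3.4). In Section 4 we state the main result and prove its existence part. Section 5 shows that each of its conditions is necessary, and that the threshold $-\sqrt{2\alpha}$ is already sharp for smooth data independent of $\varepsilon$.

### Notation

We abbreviate $H:=H_\varepsilon$ and $\mathcal Y:=H^2(D)\cap H^1_0(D)$. Lebesgue measure is denoted by $\mu$, the characteristic function of $A$ by $\chi_A$, and the mean value over a ball $B$ by $\operatorname{av}_B$. The symbol $c_N$ stands for positive constants that depend only on $N$.

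## 2. Standing assumptions and preliminary results

The following hypotheses are in force throughout.

**Assumption 2.1 (The non-linearity).** The function $\beta:\mathbb R\to\mathbb R$ is non-decreasing, locally Lipschitz continuous, and has one-sided derivatives $\beta'_\pm$ everywhere.

**Assumption 2.2.** The set $E$ is a domain with $\bar E\subset D$ and $\mu(\partial E)=0$.

We write $[\beta']:=\beta'_+-\beta'_-$ and call $z$ a *kink* if $[\beta'](z)\ne0$. It is classical that there are at most countably many kinks.

We use the following standard facts. For $0\le c\in L^\infty(D)$ and $h\in L^2(D)$, the equation $-\Delta y+\beta(y)+cy=h$ has a unique solution $y\in\mathcal Y$. By comparison,

$$\|y\|_{L^\infty(D)}\le c_D\|h-\beta(0)\|_{L^2(D)}, \tag{2.1}$$

where $c_D$ depends only on $D$. If $c_n\rightharpoonup^* c$ in $L^\infty(D)$ and $h_n\rightharpoonup h$ in $L^2(D)$, the solutions converge weakly in $\mathcal Y$, hence uniformly. This includes the linear case $\beta=0$. Finally, the Laplacian of an $H^2$ function vanishes a.e. on each of its level sets.

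**Definition 2.3 (Relaxed controls).** Let $U(x):=(-\infty,0]$ for $x\in E$ and $U(x):=\mathbb R$ otherwise. The set $\mathcal R$ consists of the measurable families $\nu=(\nu_x)_{x\in D}$ of probability measures on $U(x)$ with $\int_D\int u^2\,d\nu_x\,dx<\infty$. We write

$$\langle\nu,\phi\rangle(x):=\int\phi(x,u)\,d\nu_x(u),\qquad g_\nu:=\langle\nu,u\rangle,\qquad \eta_\nu:=\langle\nu,H\rangle .$$

The state $y\in\mathcal Y$ of $\nu$ solves $-\Delta y+\beta(y)+\varepsilon^{-1}\eta_\nu y=f+\varepsilon g_\nu$, and its cost is

$$j(\nu):=\int_E(y-y_d)^2\,dx+\int_D\langle\nu,\ell\rangle\,dx,\qquad \ell(x,u):=\alpha(1-H(u))+\tfrac12(u-g_{\mathfrak{sh}}(x))^2 .$$

We identify $g\in\mathcal F$ with $(\delta_{g(x)})_x$ and call such controls *ordinary*. Problem $(P_\varepsilon)$ is *well-posed* if every minimizing sequence has a subsequence that converges strongly in $L^2(D)$ to an optimal control.

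**Lemma 2.4 (Relaxation).** *The functional $j$ attains its minimum on $\mathcal R$, and $\min_{\mathcal R}j=\inf_{\mathcal F}j$. If every relaxed minimizer is ordinary, then $(P_\varepsilon)$ is well-posed.*

*Proof.* We use two facts on Young measures [16, Ch. 6–7]. First, a bounded sequence in $L^2(D)$ has a subsequence $\{g_n\}$ that generates a Young measure $\nu$, and then

$$g_n\rightharpoonup g_\nu,\qquad H(g_n)\rightharpoonup^*\eta_\nu,\qquad \liminf\|g_n\|_{L^2(D)}^2\ge\int_D\langle\nu,u^2\rangle\,dx .$$

Second, every $\nu$ with finite second moment is generated by a sequence for which $\{g_n^2\}$ is equi-integrable, so that the second moments converge.

If $\nu\in\mathcal R$, the latter sequence satisfies $g_n^+\to0$ in $L^2(E)$ and may be taken in $\mathcal F$. The states converge uniformly, so $j(g_n)\to j(\nu)$. Hence $\inf_{\mathcal F}j=\inf_{\mathcal R}j$. By the first fact, every minimizing sequence has a subsequence that generates a relaxed minimizer. As the costs converge, so do the second moments. If this minimizer is ordinary, weak convergence and convergence of the norms give strong convergence. ∎

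Let $\bar\nu\in\mathcal R$ have the state $\bar y$, and put $\bar\eta:=\eta_{\bar\nu}$. Given $0\le\zeta\in L^\infty(D)$, we define the adjoint state $p\in\mathcal Y$ by

$$-\Delta p+\zeta p+\varepsilon^{-1}\bar\eta\,p=2\chi_E(\bar y-y_d), \tag{2.2}$$

and the Hamiltonian by

$$\mathcal H(x,u):=\ell(x,u)+p(x)F(x,u),\qquad F(x,u):=\varepsilon u-\varepsilon^{-1}H(u)\,\bar y(x).$$

**Lemma 2.5 (Expansion of the objective).** *If $\nu\in\mathcal R$ has the state $\bar y+v$, then*

$$-\Delta v+\beta(\bar y+v)-\beta(\bar y)+\varepsilon^{-1}\eta_\nu v=\langle\nu-\bar\nu,F\rangle \tag{2.3}$$

*and*

$$
\begin{aligned}
j(\nu)-j(\bar\nu)={}&\int_Ev^2\,dx+\int_D\langle\nu-\bar\nu,\mathcal H\rangle\,dx\\
&-\int_Dp\,\big(\beta(\bar y+v)-\beta(\bar y)-\zeta v\big)\,dx-\frac1\varepsilon\int_Dp\,(\eta_\nu-\bar\eta)\,v\,dx .
\end{aligned}\tag{2.4}
$$

*Proof.* Equation (2.3) is the difference of the two state equations. For (2.4), expand the square in the tracking term, test (2.2) with $v$, and test (2.3) with $p$. ∎

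Up to a term independent of $u$, the Hamiltonian equals

$$\varphi_{t,\lambda}(u):=\tfrac12(u-t)^2-\lambda H(u),\qquad\text{with}\quad t=g_{\mathfrak{sh}}-\varepsilon p,\quad\lambda=\alpha+\varepsilon^{-1}p\bar y . \tag{2.5}$$

**Lemma 2.6 (Double minima).** *The function $\varphi_{t,\lambda}$ has at most two global minimizers in $\mathbb R$. It has two, $g_1(t)<g_2(t)$, if and only if $t\notin[0,\varepsilon]$ and $\lambda=\Lambda(t)$. For $t<0$ these functions are given in terms of a parameter $\sigma\in(0,1)$ by*

$$t=-\frac{\varepsilon\sigma^2}{3(1-\sigma)},\qquad\Lambda=\frac{\varepsilon^2(3-2\sigma)}{18(1-\sigma)^2},\qquad g_1=t,\qquad g_2=\varepsilon\sigma . \tag{2.6}$$

*For $t>\varepsilon$ they are $\Lambda(t)=-\Lambda(\varepsilon-t)$, $g_1(t)=\varepsilon-g_2(\varepsilon-t)$ and $g_2(t)=t$.*

*All three functions are smooth, $\Lambda'<0$, $H(g_1)<H(g_2)$, and $\varphi''_{t,\Lambda(t)}(g_i)>0$. As $\varepsilon\to0$,*

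$$\Lambda(t)\to-\tfrac12t|t|,\qquad g_2-g_1\to|t|,\qquad H(g_2)-H(g_1)\to1, \tag{2.7}$$

*uniformly for $t$ in compact subsets of $\mathbb R\setminus\{0\}$.*

*Proof.* The case $\lambda=0$ is trivial. The case $\lambda<0$ reduces to $\lambda>0$ because $H(\varepsilon-u)=1-H(u)$. So let $\lambda>0$ and $\varphi:=\varphi_{t,\lambda}\in C^1(\mathbb R)$.

Outside $[0,\varepsilon]$ we have $\varphi''=1$. On $(0,\varepsilon)$, the function $\varphi''$ is increasing and is positive at $\varepsilon/2$. Hence $\varphi$ has at most one local minimizer $g_1\le0$ and at most one local minimizer $g_2>0$. If both exist, then $g_1=t\le0$. Thus $\varphi'>0$ on $[\varepsilon,\infty)$, and $g_2=\varepsilon\sigma$ with $\sigma\in(0,1)$. If both are global, then $\varphi(g_2)=\varphi'(g_2)=0$, and these two equations are equivalent to the formulas for $t$ and $\Lambda$ in (2.6).

Conversely, under (2.6) we have $\varphi''(g_1)=1$ and $\varphi''(g_2)=\sigma(2-\sigma)/(3(1-\sigma)^2)>0$. So $g_1$ and $g_2$ are the only local minimizers, and they have the same value. Moreover, $dt/d\sigma<0<d\Lambda/d\sigma$. Finally, (2.7) follows from $\sigma\to1$ and $\Lambda=(g_2-t)^2/(2H(g_2))$. ∎

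## 3. Optimality conditions for relaxed minimizers

In this section $\varepsilon$ is fixed, and $\bar\nu$ minimizes $j$ on $\mathcal R$. We start with a first-order condition of a familiar type.

**Lemma 3.1 (Minimum principle).** *There is $\zeta\in L^\infty(D)$, with values between $\beta_-'(\bar y)$ and $\beta'_+(\bar y)$, such that for a.a. $x\in D$ the measure $\bar\nu_x$ is concentrated on the global minimizers of $\mathcal H(x,\cdot)$ in $U(x)$.*

*Proof.* See Appendix A. ∎

We fix such a $\zeta$ and its adjoint state $p$.

**Definition 3.2.** The *chattering set* is $\mathcal C:=\{x\in D:\bar\nu_x\text{ is not a Dirac measure}\}$.

The Hamiltonian is strictly convex on $(-\infty,0]$, so $\mu(\mathcal C\cap E)=0$. By Lemma 2.6, a.e. in $\mathcal C$ we have $\lambda=\Lambda(t)$ and

$$\bar\nu=(1-\theta)\delta_{g_1}+\theta\delta_{g_2}$$

with a measurable weight $\theta\in(0,1)$. The jumps of the potential and of $F$ between the two values are

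$$q:=\frac{H(g_2)-H(g_1)}{\varepsilon}\in\Big(0,\frac1\varepsilon\Big],\qquad d:=F(\cdot,g_2)-F(\cdot,g_1)=\varepsilon(g_2-g_1)-q\bar y. \tag{3.1}$$

### 3.1. Localization at density points

We intend to perturb $\theta$ on $\mathcal C$, which is only known to be measurable. The third term in (2.4) can be of the order of $\|v\|_{L^1(D)}$, and it may receive contributions from kinks anywhere in $D$. We therefore have to confine the mass of $v$ to the set on which we perturb. The next lemma shows that a damping term does this.

**Lemma 3.3.** *Let $x_0\in D$ be a density point of a measurable set $K\subset D$, and write $B_r:=B_r(x_0)$. Suppose that $0\le v_r\in\mathcal Y$ satisfies*

$$-\Delta v_r+r^{-2}\chi_Kv_r\le\chi_{B_r}.$$

*Then $\int_Kv_r\,dx\le r^2\mu(B_r)$, and $\int_{D\setminus K}v_r\,dx=o(r^{N+2})$ as $r\to0$.*

*Proof.* The first claim follows by integration, since $\int_D\Delta v_r\,dx\le0$ for non-negative $v_r\in\mathcal Y$.

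Let $w\in\mathcal Y\cap W^{2,N}(D)$ solve $-\Delta w+r^{-2}\chi_Kw=\chi_{D\setminus K}$. Then $w\ge0$, and $w$ is bounded independently of $r$ by (2.1). Testing with $v_r$ gives

$$\int_{D\setminus K}v_r\,dx\le\mu(B_r)\sup_{B_r}w .$$

It remains to show that $\sup_{B_r}w=o(r^2)$. Put

$$a(\rho):=\rho^{-2}\sup_{B_\rho}w,\qquad\omega(\rho):=\mu(B_\rho\setminus K)/\mu(B_\rho),$$

and let $\rho\ge r$ with $B_{4\rho}\subset D$. Since $-\Delta w\le\chi_{D\setminus K}$, the local maximum principle [10, Thm. 9.20] yields

$$\sup_{B_\rho}w\le c_N\operatorname{av}_{B_{2\rho}}w+c_N\rho^2\omega(4\rho)^{1/N}.$$

The mean value is controlled by the two estimates

$$\int_{B_{2\rho}\setminus K}w\,dx\le c_N\rho^{N+2}\omega(4\rho)\,a(4\rho),\qquad\int_{B_{2\rho}\cap K}w\,dx\le c_Nr^2\rho^N\big(a(4\rho)+\omega(4\rho)\big).$$

The second one is obtained by testing the equation with a cut-off function of $B_{2\rho}$ in $B_{4\rho}$ and integrating by parts twice. Altogether, with $c_*$ depending only on $N$,

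$$a(\rho)\le c_*\Big(\omega(4\rho)+\frac{r^2}{\rho^2}\Big)a(4\rho)+c_*\,\omega(4\rho)^{1/N}.$$

Fix $k\ge1$ with $c_*k^{-2}\le1/4$. Given $0<\delta<1/(4c_*)$, choose $\rho_0$ such that $B_{\rho_0}\subset D$ and $\omega\le\delta$ on $(0,\rho_0]$. Then

$$a(\rho)\le\tfrac12a(4\rho)+c_*\delta^{1/N}\qquad\text{for }kr\le\rho\le\rho_0/4 .$$

On $[\rho_0/4,\rho_0]$ the function $a$ is bounded independently of $r$. Iteration gives $\limsup_{r\to0}a(kr)\le2c_*\delta^{1/N}$, and $\delta$ was arbitrary. ∎

### 3.2. A non-smooth Kelley condition

**Theorem 3.4.** *Almost everywhere in $\mathcal C\cap\{pd>0\}$ we have*

$$-\operatorname{sgn}(p)\,[\beta'](\bar y)\ \ge\ c_N\,q\,\min\{\theta,1-\theta\}\ >\ 0 . \tag{3.2}$$

**Remark 3.5.** Since $g_1$ and $g_2$ both minimize $\mathcal H$, we have $pd=\ell(\cdot,g_1)-\ell(\cdot,g_2)$. Away from kinks, chattering is therefore possible only if the value with the larger potential is at least as expensive as the other one. If it is cheaper, the state must lie at a kink, and the sign condition $p\,[\beta'](\bar y)\le0$ of strong stationarity must hold with a gap. No constraint qualification is involved.

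*Proof of Theorem 3.4.* By the theorems of Lusin and Egorov, $\mathcal C\cap\{pd>0\}$ is, up to a null set, a countable union of compact sets $K$ with two properties:

- the functions $g_1,g_2,\theta,\zeta,\beta'_\pm(\bar y)$ are continuous on $K$;
- $(\beta(\bar y+\tau)-\beta(\bar y))/\tau\to\beta'_+(\bar y)$ uniformly on $K$ as $\tau\searrow0$.

It suffices to prove (3.2) at a density point $x_0\in K$. Values at $x_0$ carry the subscript $0$, and balls are centred at $x_0$. Put

$$m:=\tfrac14|d_0|\min\{\theta_0,1-\theta_0\}.$$

After intersecting $K$ with a small closed ball, we have $|d|\min\{\theta,1-\theta\}\ge2m$ on $K$.

(I) *A perturbation in feedback form.* For small $r>0$, let $v\in\mathcal Y$ solve the monotone equation

$$-\Delta v+\beta(\bar y+v)-\beta(\bar y)+\varepsilon^{-1}\bar\eta v=h,\qquad h:=\chi_K\,(m\chi_{B_r}-r^{-2}v). \tag{3.3}$$

Testing with $v^-$ and with $(v-mr^2)^+$ shows that $0\le v\le mr^2$. Hence $|h|\le m$. For small $r$ we also have $|d-qv|\ge|d|/2$ on $K$. Thus $\vartheta:=h/(d-qv)$ satisfies $|\vartheta|\le\min\{\theta,1-\theta\}$ on $K$, and

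$$\nu:=\bar\nu+\chi_K\,\vartheta\,(\delta_{g_2}-\delta_{g_1})\in\mathcal R .$$

Comparing (3.3) with (2.3), we see that the state of $\nu$ is $\bar y+v$. The Hamiltonian term in (2.4) vanishes, so the optimality of $\bar\nu$ gives

$$\int_K\frac{pq}{d-qv}\,hv\,dx\le\int_Ev^2\,dx-\int_Dp\,\big(\beta(\bar y+v)-\beta(\bar y)-\zeta v\big)\,dx . \tag{3.4}$$

(II) *Freezing the coefficients.* Lemma 3.3 applies to $v/m$, both with $K$ and with $K\cap B_\rho$ for any fixed $\rho>0$. Therefore

$$\int_Kv\,dx\le mr^2\mu(B_r),\qquad\int_{D\setminus(K\cap B_\rho)}v\,dx=o(r^{N+2}). \tag{3.5}$$

In particular, $\int_Ev^2\,dx=O(r^{N+4})$. The other two integrands in (3.4) are bounded by a constant times $v$. Since $\rho$ is arbitrary, (3.5) and the properties of $K$ allow us to replace their coefficients by the values at $x_0$. Using $p_0d_0>0$, we obtain

$$\frac{q_0}{|d_0|}\int_Dhv\,dx\le b_0\int_Kv\,dx+o(r^{N+2}),\qquad b_0:=-\operatorname{sgn}(p_0)\big(\beta'_+(\bar y_0)-\zeta_0\big). \tag{3.6}$$

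(III) *A lower bound for the energy.* Test (3.3) with a cut-off function of $B_{r/2}$ in $B_r$. For small $r$ this gives

$$m\,\mu(K\cap B_{r/2})\le c_Nr^{-2}\int_{B_r}v\,dx .$$

As $x_0$ is a density point, the Cauchy–Schwarz inequality yields $\|v\|_{L^2}^2\ge c_Nm^2r^{N+4}$. By (3.5), $\|v\|_{L^1}\le2mr^2\mu(B_r)$ for small $r$. We insert both bounds into Nash's inequality [14],

$$\|v\|_{L^2}^{2+4/N}\le c_N\|\nabla v\|_{L^2}^2\|v\|_{L^1}^{4/N},$$

and test (3.3) with $v$. This shows that

$$\int_Dhv\,dx\ge\|\nabla v\|^2_{L^2}\ge c_Nm^2r^{N+2}.$$

Letting $r\to0$ in (3.6) and using (3.5), we find $b_0\ge c_Nq_0m/|d_0|>0$. Since $\zeta_0$ lies between $\beta'_-(\bar y_0)$ and $\beta'_+(\bar y_0)$, it follows that $-\operatorname{sgn}(p_0)[\beta'](\bar y_0)\ge b_0$. This is (3.2). ∎

## 4. Conditions on the given data under which optimal controls exist

From now on $D$, $\alpha$ and $\beta$ are fixed.

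**Definition 4.1.** Let $M>0$ and let $G\subset\mathbb R$ be compact. The class $\mathcal D(M,G)$ consists of all data $(E,f,y_d,g_{\mathfrak{sh}})$ such that the $L^2$ norms of $f$, $y_d$ and $g_{\mathfrak{sh}}$ are at most $M$, and $g_{\mathfrak{sh}}(x)\in G$ for a.a. $x\in D\setminus E$.

For such data, a relaxed minimizer satisfies $j(\bar\nu)\le j(g_{\mathfrak{sh}})\le C$ by (2.1). This bounds $\|g_{\bar\nu}\|_{L^2(D)}$ and $\|\bar y-y_d\|_{L^2(E)}$. Using (2.1) again, we get

$$\|\bar y\|_{L^\infty(D)}+\|p\|_{L^\infty(D)}\le C_M, \tag{4.1}$$

where $C_M$ is independent of $\varepsilon$ and of the data in $\mathcal D(M,G)$.

**Theorem 4.2 (Characterization of solvability).** *Let $I\subset\mathbb R$ be open and non-empty. The following statements are equivalent.*

1. *For every $M>0$ and every compact $G\subset I$ there is $\varepsilon_0>0$ such that $(P_\varepsilon)$ has an optimal control for all $\varepsilon\le\varepsilon_0$ and all data in $\mathcal D(M,G)$.*
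2. *Statement 1 holds with "has an optimal control" replaced by "is well-posed".*
3. *$I\subset I_\alpha$, and $\beta$ satisfies (1.1).*

*Proof.* The implication $2\Rightarrow1$ is trivial, and $1\Rightarrow3$ is Proposition 5.2 below. We prove $3\Rightarrow2$.

Let $G\subset I_\alpha$ be compact, and let $\bar\nu$ be a relaxed minimizer for data in $\mathcal D(M,G)$. By (4.1) we have $t=g_{\mathfrak{sh}}+O(\varepsilon)$. A.e. in $\mathcal C$ it holds that $\lambda=\Lambda(t)$, so (2.5), (2.7) and (3.1) give

$$
\begin{aligned}
-\varepsilon^{-1}p\bar y&=\alpha-\Lambda(t)=\alpha+\tfrac12g_{\mathfrak{sh}}|g_{\mathfrak{sh}}|+o(1),\\
pd&=\varepsilon p\,(g_2-g_1)+\varepsilon q\,(\alpha-\Lambda(t))=\alpha+\tfrac12g_{\mathfrak{sh}}|g_{\mathfrak{sh}}|+o(1).
\end{aligned}
$$

The error terms tend to zero as $\varepsilon\to0$, uniformly in $x$ and in the data. The function $\gamma\mapsto\alpha+\frac12\gamma|\gamma|$ has a positive minimum on $G$. Hence $p\bar y<0<pd$ a.e. in $\mathcal C$ for $\varepsilon\le\varepsilon_0$. Theorem 3.4 yields $p\,[\beta'](\bar y)<0$, and so

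$$pd>0\quad\text{and}\quad\bar y\,[\beta'](\bar y)>0\qquad\text{a.e. in }\mathcal C. \tag{4.2}$$

By (1.1), $\mu(\mathcal C)=0$. Lemma 2.4 completes the proof. ∎

**Corollary 4.3 (Step functions).** *Let $\beta$ satisfy only Assumption 2.1, let $M>0$, and let $G\subset I_\alpha$ be finite. Then there is $\varepsilon_0>0$ such that $(P_\varepsilon)$ is well-posed for all $\varepsilon\le\varepsilon_0$ and all data in $\mathcal D(M,G)$. This applies in particular to*

$$g_{\mathfrak{sh}}=\gamma\,(\chi_{D\setminus\Omega}-\chi_\Omega),\qquad0<\gamma<\sqrt{2\alpha},$$

*for any measurable set $\Omega$ with $E\subset\Omega\subset D$.*

*Proof.* The derivation of (4.2) did not use (1.1). After removing a null set from $\mathcal C$, the pair $(\bar y,g_{\mathfrak{sh}})$ therefore takes only countably many values on $\mathcal C$. Each of these values determines a concave function

$$\tau\mapsto\min_{u\in\mathbb R}\,\big(\ell(x,u)+\tau F(x,u)\big).$$

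At $\tau=p(x)$ this function has the supergradients $F(x,g_1)$ and $F(x,g_2)$, which differ because $d\ne0$. A concave function has at most countably many corners. Thus $p$ takes countably many values on $\mathcal C$, and $\Delta p=0$ a.e. in $\mathcal C$. Now (2.2) gives $(\zeta+\varepsilon^{-1}\bar\eta)p=0$ a.e. in $\mathcal C$. Since $\zeta\ge0$, $\bar\eta>0$ and $p\ne0$ there, we conclude that $\mu(\mathcal C)=0$. ∎

The term $+\varepsilon g$ was put into the state equation in [1, 2] in order to derive strong stationarity. It is this term that forces us to exclude the value $0$ from $I_\alpha$.

**Corollary 4.4 (State equation without $+\varepsilon g$).** *Delete $\varepsilon g$ from the state equation and assume (1.1). If $g_{\mathfrak{sh}}>\varepsilon-\sqrt{2\alpha}$ a.e. in $D\setminus E$, then the problem is well-posed for all $f$ and $y_d$, with no further restriction on $\varepsilon$.*

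*Proof.* Sections 2 and 3 remain valid with $F=-\varepsilon^{-1}H(u)\bar y$, $t=g_{\mathfrak{sh}}$ and $d=-q\bar y$. If $t>\varepsilon$, then $\Lambda(t)<0\le\alpha$. If $t<0$, then $\varphi_{t,\Lambda(t)}(\varepsilon)\ge0$ shows that $\Lambda(t)\le\frac12(\varepsilon-t)^2<\alpha$. Hence $p\bar y<0<pd$ a.e. in $\mathcal C$, and we conclude as in Theorem 4.2. ∎

**Remark 4.5.** Theorem 4.2 concerns classes of data, and an individual problem may be solvable although Statement 3 fails. Suppose that $+\varepsilon g$ is kept and that $g_{\mathfrak{sh}}\in C(\bar D)$ is a fixed sign-changing function with $\min g_{\mathfrak{sh}}>-\sqrt{2\alpha}$. Under (1.1), the proof above confines $\mathcal C$ to $\{|g_{\mathfrak{sh}}|<\delta\}$ for $\varepsilon\le\varepsilon_0(\delta)$. We do not decide existence for such an individual problem.

## 5. Non-existence of optimal controls

### 5.1. Necessity of the conditions in Theorem 4.2

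Inequality (3.2) leaves room for chattering at an arbitrarily small kink, provided that $\theta$ is small. To show that this really happens, we need an interpolation inequality whose constant improves under a one-sided bound on the Laplacian.

**Lemma 5.1.** *Let $\theta\in(0,1]$ and $\delta>0$. Suppose that $\psi\in H^2(B_{11\delta})$ satisfies $-\theta\le\Delta\psi\le1$ and $|\psi|<\theta\delta^2$. Then*

$$\int_{B_\delta}|\psi|\,|\Delta\psi|\,dx\le c_N\,\theta^{2/(N+2)}\int_{B_{2\delta}}|\psi|\,dx .$$

*Proof.* The function $\psi$ is continuous. For $x\in B_\delta$ with $\psi(x)\ne0$, let $r(x)$ be the largest $r\in(0,10\delta]$ with $\operatorname{av}_{B_r(x)}|\psi|\ge\theta r^2$. Then $r(x)<\delta$. Vitali's lemma selects disjoint balls $B^i=B_{r_i}(x_i)\subset B_{2\delta}$, with $r_i=r(x_i)$, such that the dilated balls $5B^i$ cover $B_\delta\cap\{\psi\ne0\}$. By maximality,

$$\operatorname{av}_{10B^i}|\psi|\le100\,\theta r_i^2 .$$

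We have $|\Delta\psi|\le\Delta\psi+2\theta$. Testing this with a cut-off function of $5B^i$ in $10B^i$ gives

$$\int_{5B^i}|\Delta\psi|\,dx\le c_N\theta\,\mu(B^i).$$

Next let $x\in5B^i$ and $s:=\theta^{1/(N+2)}r_i$. Since $|\Delta\psi|\le1$, the mean value inequality shows that

$$|\psi(x)|\le\operatorname{av}_{B_s(x)}|\psi|+s^2\le c_N\theta r_i^2(r_i/s)^N+s^2\le c_N\theta^{2/(N+2)}r_i^2 .$$

Multiply the two estimates, use $\theta r_i^2\mu(B^i)\le\int_{B^i}|\psi|\,dx$, and sum over $i$. ∎

**Proposition 5.2.** *Suppose that Statement 3 of Theorem 4.2 fails. Then there are $M>0$ and a compact set $G\subset I$ such that, for every sufficiently small $\varepsilon$, the class $\mathcal D(M,G)$ contains data for which $(P_\varepsilon)$ has no optimal control.*

*Proof.* As $I$ is open and non-empty, there is $\gamma\in I$ for which one of the following holds:

- **(A)** $\gamma<-\sqrt{2\alpha}$;
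- **(B)** $\gamma=0$ and $\alpha>0$;
- **(C)** $\gamma\in I_\alpha$, and $z[\beta'](z)>0$ for some $z$.

We construct a relaxed control that chatters in a small hole of $E$ and is better than every ordinary control.

(I) *Choice of the parameters.* We first choose $z\ne0$, $\zeta\ge0$, $b\ge0$ and $\varsigma\in\{\pm1\}$, all independent of $\varepsilon$, with the following property. For every $L>0$ there is $K_L$ such that

$$-\varsigma\big(\beta(z+v)-\beta(z)-\zeta v\big)\ge b|v|-K_Lv^2\qquad\text{for }|v|\le L. \tag{5.1}$$

It suffices to verify this for small $|v|$.

In case (C), take the given kink $z$ and set

$$\varsigma:=-\operatorname{sgn}z,\qquad\zeta:=\tfrac12\big(\beta'_+(z)+\beta'_-(z)\big),\qquad b:=\tfrac14|[\beta'](z)|>0 .$$

In cases (A) and (B), set $\varsigma:=-1$ and $b:=0$. Let $\tau_0:=-2$ in case (A) and $\tau_0:=2$ in case (B). For large $n$, the function $\beta(\tau)+n(\tau-\tau_0)^2$ attains its minimum over $[\tau_0-1,\tau_0+1]$ at an interior point $z$. Then (5.1) holds with $\zeta:=-2n(z-\tau_0)$, and $\zeta\ge\beta'_-(z)\ge0$.

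Next, let $t_0:=\gamma$ in cases (A) and (C). In case (B), let $t_0$ be given by (2.6) with $\sigma=\varepsilon^3/9$. In all cases $t_0\to\gamma$ as $\varepsilon\to0$. Put

$$p_0:=\varepsilon\,(\Lambda(t_0)-\alpha)/z,$$

and define $q_0,d_0$ by (3.1) with $g_i=g_i(t_0)$ and $\bar y=z$. By (2.6) and (2.7), for small $\varepsilon$ we have $\operatorname{sgn}p_0=\varsigma$ and $p_0=O(\varepsilon)$.

In case (A), $d_0>0$ because $z<0$. In case (B), $d_0>0$ because

$$\frac{\varepsilon(g_2-g_1)}{q_0}=\frac{\varepsilon^3}{3\sigma(1-\sigma)}>3>z .$$

So $p_0d_0<0$ in these two cases. In case (C), $\varepsilon d_0\to-z$, and hence $d_0\ne0$.

(II) *The data.* We may assume that $\bar B_{2R}\subset D$, where balls are centred at the origin. Fix $\bar y\in C_c^\infty(B_{2R})$ with $\bar y=z$ in $B_R$. Fix also $\xi\in C_c^\infty(B_R)$ with $0\le\xi\le1$ and $\xi=1$ in $B_{R/2}$. Let $\theta_0\in(0,\frac12)$. Its value is arbitrary in cases (A) and (B), and will be chosen in step (V) in case (C). Put

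$$\eta_0:=(1-\theta_0)H(g_1(t_0))+\theta_0H(g_2(t_0)),\qquad k:=(\zeta+\eta_0/\varepsilon)^{1/2},$$

$$p(x):=p_0\Big(\xi(x)+(\cosh(kx_1)-1)\,\xi(x/\varepsilon)\Big).$$

Then $\Delta p=k^2p$ near $0$. Since $k^2=O(1/\varepsilon)$ and $p_0=O(\varepsilon)$, the function $\Delta p$ is bounded independently of $\varepsilon$ and $\theta_0$. For small $\varepsilon$ we have $0\le\varsigma p\le2|p_0|$ in $D$ and $\varsigma p\ge|p_0|$ in $B_{R/2}$.

Near $0$, define $t(x)$ by $\Lambda(t(x))=\alpha+p(x)z/\varepsilon$ and $t(0)=t_0$. This gives smooth functions $g_1,g_2,q,d$. Define $\theta(x)$ by $(1-\theta)H(g_1)+\theta H(g_2)=\eta_0$. Let $\rho\le\varepsilon R/2$ be so small that all these functions are defined in $B_\rho$ and satisfy

$$0<\theta\le2\theta_0,\qquad\tfrac12\le d/d_0\le\tfrac32\qquad\text{in }B_\rho. \tag{5.2}$$

Set $E:=B_{2R}\setminus\bar B_\rho$, and define $g_{\mathfrak{sh}}$ and $\bar\nu$ as follows.

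| Region | $g_{\mathfrak{sh}}$ | $\bar\nu$ |
|---|---|---|
| $B_\rho$ | $t+\varepsilon p$ | $(1-\theta)\delta_{g_1}+\theta\delta_{g_2}$ |
| $E$ | $-1+\varepsilon p$ | $\delta_{-1}$ |
| $D\setminus B_{2R}$ | $\gamma$ | Dirac measure at a global minimizer of $\ell$ |

Finally, put

$$f:=-\Delta\bar y+\beta(\bar y)+\varepsilon^{-1}\bar\eta\,\bar y-\varepsilon g_{\bar\nu},\qquad y_d:=\bar y+\tfrac12(\Delta p-\zeta p).$$

Then $\bar y$ is the state of $\bar\nu$, and (2.2) holds with the constant $\zeta$. Moreover, $\bar\nu_x$ is concentrated on the minimizers of $\mathcal H(x,\cdot)$ in $U(x)$.

Let $G\subset I$ be a compact neighbourhood of $\gamma$. The term $\varepsilon^{-1}\bar\eta\bar y$ vanishes outside $B_\rho$, and its $L^2$ norm is $O(\rho^{N/2}/\varepsilon)=O(1)$. Hence, for small $\varepsilon$ and then small $\rho$, the data belong to $\mathcal D(M,G)$, with $M$ independent of $\varepsilon$, $\theta_0$ and $\rho$.

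(III) *The basic inequality.* Suppose that $g\in\mathcal F$ is optimal, with state $\bar y+v$. By Lemma 2.4, $j(g)\le j(\bar\nu)$. By (4.1), $|v|\le L$ with $L$ independent of $\varepsilon$, $\theta_0$ and $\rho$. We fix $\varepsilon$ so small that also $K_L|p|\le\frac12$. From now on, the positive constants $c,C$ may depend on $\varepsilon$ and $\theta_0$, but not on $\rho$ or $g$. The symbol $o(1)$ refers to $\rho\to0$.

In $B_\rho$, let $\hat g(x)$ be a point of $\{g_1(x),g_2(x)\}$ nearest to $g(x)$, and let $\vartheta:=\chi_{\{\hat g=g_2\}}-\theta$. In $B_R\setminus B_\rho$, let $\hat g:=-1$ and $\vartheta:=0$. Put

$$Y^2:=\int_{B_R}\big(v^2+(g-\hat g)^2\big)\,dx .$$

The minimizers of the Hamiltonian are non-degenerate by Lemma 2.6. Hence $\langle\delta_g-\bar\nu,\mathcal H\rangle\ge c(g-\hat g)^2$ in $B_R$, and this term is non-negative elsewhere. Further, $H(g)=\bar\eta=0$ in $E$, while

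$$\varepsilon^{-1}(H(g)-\bar\eta)=q\vartheta+O(|g-\hat g|)\qquad\text{in }B_\rho .$$

Thus (2.3) takes the form

$$-\Delta v=\vartheta d+e\ \text{ in }B_R,\qquad\|e\|_{L^2(B_R)}\le CY. \tag{5.3}$$

Recall that $\bar y=z$ on the support of $p$. From (2.4), (5.1) and Young's inequality we obtain

$$cY^2+b\int_D|p||v|\,dx\le\int_{B_\rho}pq\,\vartheta v\,dx+C\int_{B_\rho}v^2\,dx . \tag{5.4}$$

We shall show that $Y=0$ for small $\rho$. Then (5.3) gives $\vartheta d=0$. This is impossible, since $\vartheta\in\{-\theta,1-\theta\}$ and $d\ne0$ in $B_\rho$.

(IV) *Cases (A) and (B).* Let $v_1\in H_0^1(B_R)$ solve $-\Delta v_1=\vartheta d$. Put $X:=\|\nabla v_1\|_{L^2(B_R)}$ and $v_2:=v-v_1$.

Points have zero capacity, so there are $\xi_\rho\in C_c^\infty(B_{R/2})$ with $\xi_\rho=1$ in $B_\rho$ and $\|\xi_\rho\|_{H^1}=o(1)$. As $N\le3$, we have $\|\xi_\rho\phi\|_{H^1}\le C\|\xi_\rho\|_{H^1}\|\phi\|_{H^2(B_{R/2})}$. Therefore

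$$\Big|\int_{B_\rho}\vartheta d\,\phi\,dx\Big|=\Big|\int_{B_R}\nabla v_1\cdot\nabla(\xi_\rho\phi)\,dx\Big|\le o(1)\,X\,\|\phi\|_{H^2(B_{R/2})}. \tag{5.5}$$

Choosing $\phi\in H^1_0(B_R)$ with $-\Delta\phi=v_1$ gives $\|v_1\|_{L^2(B_R)}\le o(1)X$. Since $-\Delta v_2=e$, interior regularity yields $\|v_2\|_{H^2(B_{R/2})}\le C(X+Y)$. In particular,

$$\|v\|_{L^2(B_\rho)}\le o(1)(X+Y).$$

The function $a:=-pq/d$ is smooth and positive near $0$. Extend it, independently of $\rho$, to a smooth function $a\ge c$ on $\bar B_R$. Applying (5.5) with $\phi=av_2$, we get

$$\int_{B_\rho}pq\,\vartheta v\,dx=-\int_{B_R}\nabla v_1\cdot\nabla(av_1)\,dx-\int_{B_\rho}\vartheta d\,av_2\,dx\le-cX^2+o(1)(X+Y)^2 .$$

Now (5.4) implies $c(X^2+Y^2)\le o(1)(X+Y)^2$. So $Y=0$ for small $\rho$.

(V) *Case (C).* From (5.4) and $|v|\le L$ we get $Y^2\le C\rho^N$. By (5.3) and interior regularity, $\|v\|_{L^\infty(B_{R/2})}=o(1)$.

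Split $e=e_1+e_2$, where $e_2:=e\,\chi_{\{|e|>\theta_0|d_0|\}}$. Then $\|e_2\|_{L^1(B_R)}\le CY^2$. Let $w\in H^1_0(B_R)$ solve $-\Delta w=e_2$. The estimate (2.1) on $B_R$ and its dual give

$$\|w\|_{L^\infty(B_R)}\le CY=o(1),\qquad\|w\|_{L^2(B_R)}\le CY^2 .$$

The function $\psi:=(w-v)/(4d_0)$ satisfies $\Delta\psi=(\vartheta d+e_1)/(4d_0)$. By (5.2),

$$-\theta_0\le\Delta\psi\le1,\qquad|\vartheta|\le8|\Delta\psi|+2\theta_0 .$$

Fix $\delta\le R/22$. For small $\rho<\delta$ we have $|\psi|<\theta_0\delta^2$ in $B_{11\delta}$, so Lemma 5.1 applies. It yields

$$\int_{B_\rho}|\vartheta||v|\,dx\le c_N\theta_0^{2/(N+2)}\int_{B_{2\delta}}|v|\,dx+C\int_{B_{2\delta}}|w|\,dx .$$

The last term is at most $C\delta^{N/2}Y^2$, with $C$ independent of $\delta$. We insert this into (5.4), using $|p|q\le2|p_0|/\varepsilon$ in $B_\rho$ and $|p|\ge|p_0|$ in $B_{2\delta}$. The result is

$$\big(c-C\delta^{N/2}\big)Y^2+|p_0|\Big(b-\frac{2c_N}{\varepsilon}\,\theta_0^{2/(N+2)}-o(1)\Big)\int_{B_{2\delta}}|v|\,dx\le0 .$$

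Choose first $\theta_0$, then $\delta$, and then $\rho$ so small that both brackets are positive. Then $Y=0$, which completes the proof. ∎

### 5.2. Sharpness of the threshold for fixed data

The data in Proposition 5.2, including $E$, depend on $\varepsilon$. Below the threshold $-\sqrt{2\alpha}$, existence also fails for fixed smooth data, in every geometry.

**Proposition 5.3.** *Let $E$ satisfy Assumption 2.2, and let $\beta=0$, $y_d=0$ and $g_{\mathfrak{sh}}\equiv\gamma<-\sqrt{2\alpha}$. Then there is $f\in C_c^\infty(D)$ such that $(P_\varepsilon)$ has no optimal control for any sufficiently small $\varepsilon$.*

*Proof.* Let $\kappa:=\frac12\gamma^2-\alpha>0$, and let $\mathcal G$ be the inverse of $-\Delta:\mathcal Y\to L^2(D)$. The function $\pi_0:=2\gamma\,\mathcal G(\chi_E\mathcal G1)$ is negative in $D$. Choose $y_0\in C_c^\infty(D\setminus\bar E)$ with $\max\pi_0y_0>\kappa$, and put $f:=-\Delta y_0$ and $S:=\operatorname{supp}y_0$.

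Suppose that optimal controls $g$ exist along a sequence $\varepsilon\to0$. They are relaxed minimizers by Lemma 2.4. Denote the state by $y$ and the adjoint state by $\varepsilon\pi$. Put $V:=H(g)/\varepsilon$ and $A:=\{g>0\}$.

(I) *A priori estimates.* The constant control $\gamma$ has the state $y_0+\varepsilon\gamma\,\mathcal G1$. Hence $j(g)\le\alpha\mu(D)+C\varepsilon^2$. Since $\ell(x,u)\ge\alpha+\kappa\gamma^{-2}(u-\gamma)^2$, it follows that

$$\|y\|_{L^2(E)}+\|g-\gamma\|_{L^2(D)}\le C\varepsilon,\qquad\mu(A)\le C\varepsilon^2,\qquad\|V\|_{L^m(D)}\le C\varepsilon^{2/m-1}\quad(m\ge1).$$

By (2.1), $y$ and $\pi$ are uniformly bounded. By Lemma 3.1, so is $g$. The $W^{2,m}$ estimate with $m=7/4$ shows that $y\to y_0$ uniformly. In $D\setminus\bar E$ we have $\Delta\pi=V\pi$ and $\Delta y=Vy-f-\varepsilon g$. The interior $W^{2,m}$ estimate with $m=7/2$ therefore gives

$$|\nabla\pi|+|\nabla y|\le C\varepsilon^{-3/7}\quad\text{in }S. \tag{5.6}$$

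(II) *The switching function.* With $t=\gamma-\varepsilon^2\pi$ and $\lambda=\alpha+\pi y$, put $\Psi:=\lambda-\Lambda(t)$. By (2.7), $\Psi=\pi y-\kappa+o(1)$ uniformly. Hence $\{\Psi\ge0\}\subset S$ for small $\varepsilon$.

We have $\varphi_{t,\lambda}=\varphi_{t,\Lambda(t)}-\Psi H$, where $\varphi_{t,\Lambda(t)}\ge0$ vanishes only at $t$ and $g_2(t)$. The minimum principle thus implies, up to null sets,

$$\{\Psi>0\}\subset A\subset\{\Psi\ge0\},\qquad H(g)\ge H(g_2(t))\ge\tfrac12\ \text{ in }A .$$

In particular, $V\ge1/(2\varepsilon)$ and $\pi y\ge\kappa/2$ a.e. in $A$.

For all $t'<0$ we have $\Lambda(t')\le(g_2(t)-t')^2/(2H(g_2(t)))$, with equality at $t'=t$. Hence $|\Lambda'(t)|\le C$ and $\Lambda''(t)\le2$. Together with (5.6), this gives

$$\Delta\Psi\ge2V\pi y-C\varepsilon^{-6/7}\ge\frac{\kappa}{2\varepsilon}-C\varepsilon^{-6/7}>0\qquad\text{a.e. in }A.$$

Testing with $\Psi^+$ shows that $\Psi\le0$ in $D$. Thus $A\subset\{\Psi=0\}$, where $\Delta\Psi=0$ a.e. Consequently $\mu(A)=0$ and $V=0$. But then $\pi=2\mathcal G(\chi_E\mathcal Gg)\to\pi_0$ uniformly, so that $\max\Psi\to\max\pi_0y_0-\kappa>0$. This contradicts $\Psi\le0$. ∎

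## Appendix A. Proof of Lemma 3.1

Under Assumption 2.1 alone, it is convenient to avoid smoothing. We use instead a fixed point linearization of the kind known from approximate controllability [6].

Let $\mathcal Z\subset L^\infty(D)$ be the set of functions with values a.e. between $\beta'_-(\bar y)$ and $\beta_+'(\bar y)$. It is convex, and it is compact and metrizable in the weak-$*$ topology. For $\zeta\in\mathcal Z$, let $\mathcal H_\zeta$ be the associated Hamiltonian, and put

$$\Phi(\zeta,\nu):=\int_D\langle\nu-\bar\nu,\mathcal H_\zeta\rangle\,dx .$$

This function is continuous in $\zeta$ and affine in $\nu$.

(I) We claim that some $\zeta\in\mathcal Z$ satisfies $\Phi(\zeta,\cdot)\ge0$ on $\mathcal R$. Suppose not. Then finitely many open sets $\{\Phi(\cdot,\nu^i)<0\}$ cover $\mathcal Z$. Let $\nu(\zeta)$ be the convex combination of the $\nu^i$ with weights proportional to $\max\{0,-\Phi(\zeta,\nu^i)\}$. Then $\Phi(\zeta,\nu(\zeta))<0$ for all $\zeta\in\mathcal Z$.

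Let $w_\zeta\in\mathcal Y$ solve

$$-\Delta w+\zeta w+\varepsilon^{-1}\bar\eta w=\langle\nu(\zeta)-\bar\nu,F\rangle .$$

The map $\zeta\mapsto w_\zeta$ is continuous from $\mathcal Z$ to $C(\bar D)$. Write $\beta'(\bar y;w):=\beta'_+(\bar y)w^+-\beta'_-(\bar y)w^-$. The set-valued map

$$\zeta\mapsto\{\tilde\zeta\in\mathcal Z:\ \tilde\zeta\,w_\zeta=\beta'(\bar y;w_\zeta)\}$$

has non-empty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem [7, 9], it has a fixed point $\zeta$. For this $\zeta$, the function $w_\zeta$ solves

$$-\Delta w+\beta'(\bar y;w)+\varepsilon^{-1}\bar\eta w=\langle\nu(\zeta)-\bar\nu,F\rangle, \tag{A.1}$$

and it is the only solution by monotonicity.

For $\tau\in(0,1]$, let $\bar y+v_\tau$ be the state of $\nu_\tau:=\bar\nu+\tau(\nu(\zeta)-\bar\nu)$. By (2.3), the quotients $v_\tau/\tau$ are bounded in $\mathcal Y$. Each of their uniform accumulation points as $\tau\searrow0$ solves (A.1), so $v_\tau/\tau\to w_\zeta$ uniformly. Since $\beta'(\bar y;w_\zeta)=\zeta w_\zeta$, formula (2.4) and dominated convergence give

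$$j(\nu_\tau)-j(\bar\nu)=\tau\,\Phi(\zeta,\nu(\zeta))+o(\tau)<0$$

for small $\tau$. This contradicts the optimality of $\bar\nu$ and proves the claim.

(II) Take $\zeta$ as in the claim, and let $g(x)$ be the smallest global minimizer of $\mathcal H_\zeta(x,\cdot)$ in $U(x)$. In $E$ we have $g=\min\{t,0\}$. Outside $E$, $g$ is a lower semicontinuous function of $(t,\lambda)$, and $|g-t|\le\sqrt{2|\lambda|}$. Hence $g\in\mathcal F$. The integrand of $\Phi(\zeta,\delta_g)$ is non-positive, while $\Phi(\zeta,\delta_g)\ge0$. The integrand therefore vanishes a.e., which is the assertion. ∎

## References

[1] L. Betz, *Approximation of shape optimization problems with non-smooth PDE constraints*, arXiv:2406.15146.

[2] L. Betz, *Optimal control of a non-smooth elliptic PDE with non-linear term acting on the control*, arXiv:2407.06726.

[3] L. Betz, *Necessary conditions for the optimal control of a shape optimization problem with non-smooth PDE constraints*, arXiv:2409.15039.

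[4] G. Buttazzo, J. Casado-Díaz and F. Maestre, *On the regularity of optimal potentials in control problems governed by elliptic equations*, arXiv:2302.02360.

[5] C. Christof, C. Clason, C. Meyer and S. Walther, *Optimal control of a non-smooth semilinear elliptic equation*, Math. Control Relat. Fields 8 (2018), 247–276.

[6] C. Fabre, J.-P. Puel and E. Zuazua, *Approximate controllability of the semilinear heat equation*, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995), 31–61.

[7] K. Fan, *Fixed-point and minimax theorems in locally convex topological linear spaces*, Proc. Nat. Acad. Sci. USA 38 (1952), 121–126.

[8] L. Ferreri, I. Mazari-Fouquer and R. Prunier, *Unstable free boundary problems in optimal control theory: existence and regularity*, arXiv:2605.00694.

[9] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952), 170–174.

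[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[11] H. J. Kelley, *A second variation test for singular extremals*, AIAA J. 2 (1964), 1380–1382.

[12] H. Lou, *Existence of optimal controls for semilinear elliptic equations without Cesari-type conditions*, ANZIAM J. 45 (2003), 115–131.

[13] I. Mazari, G. Nadin and Y. Privat, *Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate*, Comm. Partial Differential Equations 47 (2022), 797–828.

[14] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. 80 (1958), 931–954.

[15] P. Neittaanmäki, A. Pennanen and D. Tiba, *Fixed domain approaches in shape optimization problems with Dirichlet boundary conditions*, Inverse Problems 25 (2009), 055003.

[16] P. Pedregal, *Parametrized Measures and Variational Principles*, Birkhäuser, 1997.
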